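# Token Selection, Benign Overfitting and Grokking in Jointly Trained Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer must learn which tokens to select while its prediction head is still learning which tokens are useful. We analyze this joint process for one-layer softmax attention in high dimension, at every step of gradient descent from zero initialization and under label noise. On nearly orthogonal tokens, every sequence without a near-tie selects the token most correlated with the first gradient. For a signal-plus-noise model with $T\to\infty$ tokens, this rule gives a sharp phase diagram in a parameter $r$ proportional to $n\|\mu\|^4/(\sigma^4 d\,T\log T)$. The training error is zero from the first step onward. If $r<3-2\sqrt2$, the test error stays at $1/2$ forever. If $3-2\sqrt2<r<2$, it falls from $1/2$ to $0$ at an explicit doubly exponential time, although almost every training sequence selects a pure-noise token. If $2<r<\infty$, the delay is singly exponential. The globally max-margin predictor needs only $n\|\mu\|^4\gg\sigma^4d\log T$, so it can generalize where gradient descent never beats chance.

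## 1 Introduction

Attention lets a model base its prediction on a few tokens of a long input. When the prediction head is fixed, each token has a fixed score, and under suitable conditions gradient descent approaches a max-margin separator of high-scoring tokens (Tarzanagh et al., 2023a,b). Sakamoto and Sato (2025) asked how this selection behaves under label noise and whether it generalizes. They proved benign overfitting for sequences of bounded length and a frozen head that is already aligned with the class signals. The exponentially long training time in their guarantee suggested a link to grokking (Power et al., 2022).

A pretrained head removes much of the statistical problem. For example, the head $\nu\propto\mu_{+1}-\mu_{-1}$ classifies their test data correctly even with uniform attention. When the head is learned from the same noisy sample, no token is preferred in advance. Attending to a token raises its score, which attracts more attention, and any token can be used to memorize any label. This leads to two questions.

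**(Q1)** *Which tokens does gradient descent select when the head and the attention are trained together?*

**(Q2)** *For which signal strengths, and after how many steps, does the resulting interpolator generalize?*

**Contribution.** We answer both questions in high dimension.

- Theorem 4.2 gives an explicit selection rule for arbitrary nearly orthogonal data. The head grows like $\log\tau$ and the attention weights like $2\log\log\tau$, along the max-margin solutions of that selection.
- Theorem 4.3, the main result, locates the boundary between harmful and benign overfitting for long sequences, including its constant. It also proves grokking of the test error, with upper and lower bounds on the delay.
- Theorem 4.4 shows that the globally max-margin predictor has a smaller sample requirement than gradient descent, by almost a factor $T$.
- Theorem 4.5 gives the exact limiting test error for sequences of fixed length.

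| Paper | Head | Training analyzed | Test error under label noise |
|---|---|---|---|
| Tarzanagh et al. (2023a,b) | fixed | limit $\tau\to\infty$ | no |
| Jiang et al. (2024) | trained | finite horizon | no |
| Magen et al. (2024) | trained | two steps; max-margin rule | bounds, $T=O(1)$ |
| Sakamoto and Sato (2025) | fixed, pretrained | finite horizon | upper bound, $T=O(1)$ |
| Varre et al. (2026) | trained | all times, one sequence | no |
| **This paper** | trained | all steps | sharp threshold and delay, $T\to\infty$ |

## 2 Related Work

**Token Selection in Attention.** Tarzanagh et al. (2023a,b) introduced the max-margin description of attention and studied joint training through the regularization path. Vasudeva et al. (2024) and Sheen et al. (2024) proved global convergence under structural assumptions on the data or the token scores. Barnfield et al. (2025) derived exact errors for sparse-token classification after two gradient steps on the attention weights. Han and Ghoshdastidar (2026) also study staged training.

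The closest dynamical result is due to Varre et al. (2026). They show that gradient flow on a single value–softmax pair preserves an initially strict ordering of the scores and converges to one-hot attention. Our Stage 2 is a quantitative version of their order-preservation idea that tolerates perturbations. In our problem all scores are initially tied, and the interaction between the $n$ sequences creates the ordering.

**Benign Overfitting and Grokking.** Benign overfitting under gradient descent is known for linear classifiers (Chatterji and Long, 2021) and two-layer networks (Cao et al., 2022). We borrow from Cao et al. the expansion of the weights in the training inputs. For attention, Jiang et al. (2024) and Magen et al. (2024) find a transition at $n\,\mathrm{SNR}^2\asymp1$. Their signal token is noiseless and much shorter than the other tokens. In the model of Sakamoto and Sato, which we use, all tokens have nearly equal norms and the transition occurs at a much lower SNR.

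Grokking has been proved for XOR data (Xu et al., 2024), homogeneous networks with weight decay (Lyu et al., 2024), and ridge regression (Xu et al., 2026). Here it comes from the slow sharpening of attention and needs no regularization. The extreme-value exponent in our threshold is the one familiar from sparse detection by the maximum (Donoho and Jin, 2004).

## 3 Problem Setting

### 3.1 Notations

We write $\mathbb S$ for the softmax, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean or spectral norm. The largest absolute row sum of a matrix $E$ is $\|E\|_{\infty\to\infty}$. The relations $a\sim b$, $a\gg b$ and $a\asymp b$ mean $a/b\to1$, $a/b\to\infty$ and equality up to constant factors.

### 3.2 Data Model

**Definition 3.1** (Sakamoto and Sato, 2025). Fix $\eta\in[0,1/2)$, $\rho\in(0,1)$ and an integer $k\ge2$, and let $T\ge k$. Put
$$c_1=1,\qquad c_2=-\rho,\qquad c_t=\rho\ \ (3\le t\le k),\qquad c_t=0\ \ (t>k),$$
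and $c_\Sigma=\sum_tc_t>0$. Let $\mu_{+1},\mu_{-1}\in\mathbb R^d$ be orthogonal with common norm $\|\mu\|$. Draw $Y^*$ uniformly from $\{\pm1\}$ and set
$$x_t=|c_t|\,\mu_{\operatorname{sign}(c_t)Y^*}+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}\sim N(0,\sigma^2I_d),$$
where the signal term is zero if $c_t=0$. The observed label is $Y=-Y^*$ with probability $\eta$, and $Y=Y^*$ otherwise.

Thus token 1 is relevant, tokens $2,\dots,k$ are weakly relevant, token 2 points to the wrong class, and the rest are pure noise. The training set consists of $n$ independent pairs $(X_i,Y_i)$ with tokens $x_{it}$. We put $\mathrm{SNR}=\|\mu\|/(\sigma\sqrt d)$ and $\zeta_i=Y_iY_i^*$.

### 3.3 Attention Model

The predictor is
$$f(X)=\nu^\top X^\top\mathbb S(XW^\top p).$$
We train the head $\nu$ and the key-query matrix $W$, with $p$ a fixed unit vector, as in Magen et al. (2024). Gradient descent on $(\nu,W)$ is then exactly gradient descent on $(\nu,q)$, where $q=W^\top p$. The model has no access to token positions.

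### 3.4 Gradient-descent Training

Starting from $\nu=0$ and $W=0$, we run gradient descent with constant step size $\alpha$ on $\frac1n\sum_i\ell(Y_if(X_i))$, where $\ell(z)=\log(1+e^{-z})$. With $\kappa=\sigma^2d$, define
$$\Delta=\alpha\kappa/n,\qquad M=M_\tau=\log(e+\Delta\tau),\qquad \mathrm{Err}(\tau)=\Pr[Y^*f_\tau(X)\le0].$$
The probability is over a fresh example. Note that $M$ is the logarithm of the rescaled training time.

### 3.5 Assumption on Parameters

We consider a sequence of problems with $d\to\infty$ and $\eta,\rho,k$ fixed. With $R=T\log d$, we assume

- **(A1)** $d\ge n^2R^{64}$;
- **(A2)** $n\,\mathrm{SNR}^2\le R^{-31}$;
- **(A3)** $n\ge T$ and $n\to\infty$;
- **(A4)** $\Delta\le R^{-30}$.

The exponents are not optimized. For bounded $T$ and up to logarithms, (A1) is the usual condition $d\gg n^2$, and (A2) is the overfitting regime $\mathrm{SNR}^2=o(1/n)$ of Sakamoto and Sato. The signal strength enters through
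$$\lambda=\frac{\sqrt n\,\|\mu\|^2}{2\sigma^2\sqrt d},\qquad m=\frac{(1-2\eta)c_\Sigma\,\lambda}{\sqrt T}.$$
Since $n\,\mathrm{SNR}^2=2\lambda\sqrt{n/d}$, (A2) is automatic when $\lambda\le R$. In particular it does not restrict the two transitions in Theorem 4.3.

## 4 Main Results

Our answer to (Q1) is deterministic and does not use Definition 3.1. Take any labelled sequences of length $T\ge2$ and any scale $\kappa>0$, and define
$$E=\kappa^{-1}\big(\langle x_{it},x_{jt'}\rangle\big)_{it,jt'}-I,\qquad S=\sum_{i,t}Y_ix_{it},\qquad h_{it}=\frac{Y_i\langle x_{it},S\rangle}{\kappa}-1,\qquad H=\max_{i,t}|h_{it}|.$$
The vector $S$ is the direction of the first update of the head.

**Definition 4.1.** A training run is *$R$-regular* if
$$R\ge\max\{R_0,\,T,\,\log n,\,\log(1/H)\},\qquad \|E\|_{\infty\to\infty}\le R^{-30},\qquad \Delta\le R^{-30},$$
where $R_0$ is a large absolute constant. The *greedy selection* is $w_i=\arg\max_tY_i\langle x_{it},S\rangle$, with ties broken arbitrarily. Sequence $i$ is *decided* if $h_{iw_i}-h_{it}\ge R^{-7}H$ for all $t\ne w_i$.

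For any selection $w\in[T]^n$, define its two max-margin solutions
$$\nu^{\rm mm}_w=\arg\min\{\|\nu\|:\ Y_i\nu^\top x_{iw_i}\ge1\ \ \forall i\},$$
$$q^{\rm mm}_w=\arg\min\{\|q\|:\ q^\top(x_{iw_i}-x_{it})\ge1\ \ \forall i,\ t\ne w_i\}.$$

**Theorem 4.2 (Token selection).** Consider an $R$-regular run with greedy selection $w$.

1. $Y_if_\tau(X_i)>0$ for every $i$ and every $\tau\ge1$.
2. On every decided sequence $i$, the attention probability of token $w_i$ tends to 1 as $\tau\to\infty$.
3. Suppose at most $nR^{-4}$ sequences are undecided. Then, for an absolute constant $C$ and all $\tau$ with $\log M_\tau\ge R^4$,
$$\Big\|\frac{\nu(\tau)}{M_\tau}-\nu_w^{\rm mm}\Big\|\le\frac CR\|\nu^{\rm mm}_w\|,\qquad \Big\|\frac{q(\tau)}{2\log M_\tau}-q_w^{\rm mm}\Big\|\le\frac CR\|q^{\rm mm}_w\|.$$

Under (A1)–(A4), all these hypotheses hold with probability tending to one (Lemma C.1). We now turn to (Q2). The limits below are in probability over the training set. They hold for every sequence $\tau=\tau(d)\ge1$ in the stated range, even a data-dependent one, so they are uniform in time.

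**Theorem 4.3 (Phase diagram).** Assume (A1)–(A4), $T\to\infty$, and
$$\frac{m^2}{\log T}=\frac{(1-2\eta)^2c_\Sigma^2}{4}\cdot\frac{n\|\mu\|^4}{\sigma^4d\,T\log T}\ \longrightarrow\ r\in[0,\infty].$$
With probability tending to one, every training label is fitted at every step $\tau\ge1$. Moreover:

1. **(Harmful overfitting)** If $r<3-2\sqrt2$, then $\sup_{\tau\ge1}|\mathrm{Err}(\tau)-\frac12|\to0$.

2. **(Benign overfitting, doubly exponential delay)** Suppose $3-2\sqrt2<r<2$. For independent standard normals $Z_t$, let
$$\chi=\big(1-\sqrt{r/2}\big)^2,\qquad \pi=\Pr\big[Z_1+m>\max_{t\ge2}(Z_t+c_tm)\big],\qquad L^*=\frac{\chi\log T}{(1-\eta)\,\pi\,n\,\mathrm{SNR}^2}.$$
Then $\pi=T^{-\chi+o(1)}$, and for every fixed $\delta>0$,
$$\mathrm{Err}(\tau)\to\begin{cases}1/2&\text{if }\log M_\tau\le(1-\delta)L^*,\\ 0&\text{if }\log M_\tau\ge(1+\delta)L^*.\end{cases}$$
On all but $o(n)$ training sequences, attention converges to a pure-noise token. On a test sequence, the attention probability of the relevant token tends to 1 when $\log M_\tau\gg L^*$.

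3. **(Benign overfitting, exponential delay)** Suppose $r>2$, and put $M^*=\sqrt{T/\log T}\,\log d$. Then $\mathrm{Err}(\tau)\to0$ if $M_\tau\gg M^*$. If also $r<\infty$, then $\mathrm{Err}(\tau)\to1/2$ whenever $M_\tau\ll M^*$.

**Remark (Origin of the threshold).** The relevant token wins in a fraction $T^{-\chi+o(1)}$ of the training sequences. These rare wins add coherently, while the selected noise tokens are nearly orthogonal. The learned weights therefore have normalized signal strength about $\lambda\pi=T^{1/2-\chi+o(1)}$. The exponent changes sign at $\chi=1/2$, that is, at $r=3-2\sqrt2$. In case 2 the token selection itself overfits benignly: it is almost always wrong on the training set and almost always right on test data.

Max-margin predictors are often studied as a substitute for long training. Let $w^*$ minimize $\|\nu^{\rm mm}_w\|$ over all selections. For linearly independent tokens, $1/\|\nu^{\rm mm}_{w^*}\|$ is the supremum of $\min_iY_if(X_i)/\|\nu\|$ over all parameters. Let $f^{\rm mm}$ be the limit, as $L\to\infty$, of the predictor with weights $(\nu^{\rm mm}_{w^*},Lq^{\rm mm}_{w^*})$.

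**Theorem 4.4 (Global margin maximization).** Assume (A1)–(A3) and $T\to\infty$. If $\lambda^2\gg\log T$, the test error of $f^{\rm mm}$ tends to 0.

**Remark (Three scales).** The first iterate has uniform attention and head proportional to $S$. By Lemma C.1, its error is $\Phi(-c_\Sigma m/\sqrt T)+o(1)$. In terms of $n\|\mu\|^4/(\sigma^4d)$, this mean-pooled classifier needs $\gg T^2$, gradient descent needs order $T\log T$, and $\gg\log T$ suffices for $f^{\rm mm}$.

**Theorem 4.5 (Fixed length).** Assume (A1)–(A4), with $T$ fixed and $\log M_\tau\gg\sqrt{d/n}$. If $\lambda\to\infty$, then $\mathrm{Err}(\tau)\to0$. If $\lambda\to\lambda_0<\infty$, so that $m\to m_0$, then
$$\mathrm{Err}(\tau)\to\mathbb E\,\Phi(-\lambda_0\,b\,c_{t^*})>0.$$
Here $\zeta\in\{\pm1\}$ equals $-1$ with probability $\eta$, the $Z_t,Z_t'$ are standard normal, all are independent, and
$$t^\circ=\arg\max_t(\zeta m_0c_t+Z_t),\qquad b=\mathbb E[\zeta c_{t^\circ}],\qquad b'=\mathbb E|c_{t^\circ}|-\tfrac1T\textstyle\sum_t|c_t|,$$
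$$t^*=\arg\max_t\big(\lambda_0b'|c_t|/\sqrt{1-1/T}+Z'_t\big).$$

### 4.1 Key Techniques

The iterates stay in the span of the tokens, so we can write
$$\nu=\kappa^{-1}\sum_{i,t}Y_iu_{it}x_{it},\qquad q=\kappa^{-1}\sum_{i,t}v_{it}x_{it}.$$
The next three lemmas hold on every $R$-regular run, with absolute constants. The first controls all sequences, including undecided ones. It avoids the usual bound on ratios of loss derivatives by using the homogeneity of $f$ in $\nu$, in the spirit of Lyu and Li (2020).

**Lemma 4.6 (Global bounds).** Let $U_i=\sum_tu_{it}$. For all $i$ and $\tau$,
$$U_i\le CTM,\qquad M\le\max\{4,2U_i\},\qquad \|v_i\|_1\le CT(R+\log M),$$
and one step changes $v_i$ by at most $CR^{-26}$ in $\ell_1$. For $\tau\ge1$ we have $Y_if_\tau(X_i)>0$.

Uniform attention is unstable. In Stage 1, the small vector $h$ is amplified exponentially and keeps its shape.

**Lemma 4.7 (Stage 1).** There are numbers $A_\tau$ and a step $\tau_1$, with $A:=A_{\tau_1}\asymp\log(1/H)$, such that for $\tau\le\tau_1$,
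$$u_{it}=A_\tau+O(R^{-8}\min\{1,A_\tau\}),\qquad v_{it}=O(R^{-8}).$$
At step $\tau_1$, if $i$ is decided and $t\ne w_i$, then $u_{iw_i}-u_{it}\ge R^{-16}$ and $v_{iw_i}-v_{it}\ge R^{-16}$.

In Stage 2, these gaps stay larger than the influence of all other sequences.

**Lemma 4.8 (Stage 2).** If $i$ is decided and $\tau\ge\tau_1$, then $u_{it}\asymp A$ for $t\ne w_i$, and
$$u_{iw_i}=M+O(\sqrt T+\log R+R^{-2}M),$$
$$v_{it}=2\log M\,\big(\mathbf 1\{t=w_i\}-1/T\big)+O(R^2+R^{-2}\log M)\quad\text{for all }t.$$
The attention probability of token $w_i$ tends to 1.

For Gaussian data, the selections $w_i$ are exactly independent once we condition on $S$ and the labels. Their law is then an extreme-value calculation.

## 5 Conclusion

In high dimension, jointly trained attention follows the selection indicated by its first gradient and then maximizes margins for that selection. This determines when overfitting is benign and how long generalization takes. It also shows that the global max-margin solution can mispredict the outcome of training.

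Our proofs use zero initialization, a fixed query $p$, a constant step size, and a dimension that is a large power of $T$. They do not cover the two critical values of $r$ or signals stronger than (A2) permits. Random initialization and proportional dimension are natural next cases.

# Appendix

## A Preliminaries

Throughout, $\varepsilon=R^{-30}$ and $\psi(z)=-\ell'(z)=1/(1+e^z)$. Define the token scores, logits, attention probabilities and margins by
$$\gamma_{it}=Y_i\nu^\top x_{it},\qquad a_{it}=q^\top x_{it},\qquad s_i=\mathbb S(a_i),\qquad f_i=s_i^\top\gamma_i=Y_if(X_i).$$
Put $\omega_{it}=s_{it}(\gamma_{it}-f_i)$ and $\tilde E_{it,jt'}=Y_iY_jE_{it,jt'}$. With a superscript $+$ for the next iterate, gradient descent reads
$$u_i^+=u_i+\Delta\psi(f_i)s_i,\qquad v_i^+=v_i+\Delta\psi(f_i)\omega_i,\qquad \gamma=u+\tilde Eu,\qquad a=v+Ev. \tag{1}$$
Each $u_{it}$ is nonnegative and increasing, and $\sum_tv_{it}=0$. Also $h=\tilde E\mathbf 1$, so $H\le\varepsilon$. By symmetry, $\|E\|=\|\tilde E\|\le\varepsilon$, so the tokens are linearly independent.

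For an array $z=(z_{it})$, write $|z|_n=\|z\|/\sqrt n$. For a selection $w$, let $u^w_{it}=\mathbf 1\{t=w_i\}$ and $v^w_{it}=u^w_{it}-1/T$.

**Lemma A.1.** If $\|E\|\le\varepsilon$, then for every selection $w$, the coefficient arrays of $\nu^{\rm mm}_w$ and $q^{\rm mm}_w$ are within $C\sqrt\varepsilon$ of $u^w$ and $v^w$ in $|\cdot|_n$.

*Proof.* The minimizers lie in the token span, where
$$\kappa\|q\|^2=a^\top(I+E)^{-1}a=(1+O(\varepsilon))\|a\|^2.$$
The constraints define the convex set $\{a:a_{iw_i}-a_{it}\ge1\text{ for }t\ne w_i\}$. Its point of least norm is $v^w$, because all constraints are tight there and $v_i^w=\frac1T\sum_{t\ne w_i}(e_{w_i}-e_t)$. The optimal $a$ therefore satisfies
$$\|a-v^w\|^2\le\|a\|^2-\|v^w\|^2\le C\varepsilon n.$$
Finally, $\|v-a\|\le2\varepsilon\|a\|$. The same argument applies to $\gamma$ and the set $\{\gamma:\gamma_{iw_i}\ge1\}$. ∎

## B Proof of Theorem 4.2

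### B.1 Global Bounds

*Proof of Lemma 4.6.*

**Step 1: the head.** Let $U^*=\max_iU_i$. By (1),
$$\|u_i^+\|^2-\|u_i\|^2\le2\Delta\psi(f_i)\,(f_i+\varepsilon U^*+1).$$
Fix $\tau$ and $M=M_\tau\ge1$. For every real $z$ we have $z\psi(z)\le M\psi(z)+Me^{-M}$. Sum over the earlier steps, using $\sum\Delta\psi(f_i)=U_i$ and $\Delta\tau e^{-M}\le1$:
$$U_i^2/T\le\|u_i\|^2\le2(M+\varepsilon U^*+1)U_i+2M.$$
Taking $i$ with $U_i=U^*$ gives $U^*\le CTM$. Hence
$$|\gamma_{it}|\le CTM,\qquad|\gamma_{it}-u_{it}|\le C\varepsilon TM. \tag{2}$$

At each earlier step, $f_i\le U_i+M/10$, so $e^{U_i^+}-e^{U_i}\ge\frac\Delta2e^{-M/10}$. Summing gives $e^{U_i}\ge\frac12(e^M-e)e^{-M/10}$. Thus $U_i\ge M/2$ when $M\ge4$. When $M\le4$, we have $U^*\le\Delta\tau\le e^4$, so all margins so far are bounded by a constant and $U_i\ge\Delta\tau/C$. In both cases,
$$U^*\le CTU_i. \tag{3}$$

**Step 2: fitting at early times.** Let $\tau_2$ be the first step with $M\ge R^3$. For $\tau\le\tau_2$, Step 1 and (1) give $\|u\|_\infty\le CR^4$ and $\|v\|_\infty\le CR^8$.

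Consider the function $F_i=\mathbb S(v_i)^\top u_i$. In this range its Hessian has norm $O(R^4)$. Since $\|s_i-\mathbb S(v_i)\|_1\le C\varepsilon R^8$, its gradient differs from $(s_i,\omega_i)$ by $O(\varepsilon R^{12})$. Taylor's formula and $\|s_i\|^2\ge1/T$ give
$$F_i^+-F_i\ge\Delta\psi(f_i)\Big[\big(\tfrac12-C\Delta R^4\big)\|(s_i,\omega_i)\|^2-C\varepsilon^2R^{24}\Big]\ge\frac{\Delta\psi(f_i)}{3T}.$$
Thus $F_i\ge U_i/(3T)$. Also $|f_i-F_i|\le C\varepsilon R^8U_i+\varepsilon U^*$. By (3), we obtain $f_i\ge U_i/(5T)>0$ for $1\le\tau\le\tau_2$.

At step $\tau_2$ this gives $f_i\ge R^2/10$. Hence the total loss $\mathcal L=\sum_i\ell(f_i)$ is at most $e^{-R}$ at that step.

**Step 3: fitting at late times.** We claim that for $\tau\ge\tau_2$,
$$\mathcal L_\tau\le M_\tau^{-4}\qquad\text{and}\qquad\mathcal L_{\tau+1}\le\mathcal L_\tau. \tag{4}$$

We first show that the first inequality implies the second. In the variables $\sqrt\kappa(\nu,q)$, the algorithm is gradient descent on $\mathcal L$ with step $\Delta$. On the unit ball about the current iterate, (2) bounds $\|\nabla f_i\|$ and $\|\nabla^2f_i\|$ by $CTM$. We have $\ell''\le\psi\le\ell$ and $(TM)^2\mathcal L\le M^{-4/3}$. The step therefore stays in this ball and changes each $f_i$ by at most 1. Along the step, $\|\nabla^2\mathcal L\|\le C(TM)^2\mathcal L_\tau\le1$, so the loss does not increase.

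Now suppose $\mathcal L$ is nonincreasing on $[\tau_2,\tau]$. If $\tau\le2\tau_2$, then $M\le3R^3$ and $\mathcal L_\tau\le e^{-R}\le M^{-4}$. If $\tau>2\tau_2$, then $\ell\le2\psi$ on $[0,\infty)$ gives
$$\tfrac12\Delta\tau\,\mathcal L_\tau\le2\sum_iU_i\le CnTM.$$
Hence $\mathcal L_\tau\le Ce^RTMe^{-M}\le M^{-4}$. Induction proves (4), and in particular all margins stay positive.

Using (2) before $\tau_2$, and (2) and (4) afterward, we get $\|v_i^+-v_i\|_1\le C\Delta\psi(f_i)TM\le C\varepsilon R^4$ at every step.

**Step 4: the attention weights.** Let $V\ge0$ be the maximum of $-v_{it}$ over all $i,t$ and all steps so far. Since $\sum_tv_{it}=0$, we have $\|v_i\|_1\le2TV$ and $\|a-v\|_\infty\le V/4$.

Suppose coordinate $(i,t)$ attains a new maximum at the next step. Then $v_{it}\le1-V$, while some entry of $v_i$ is nonnegative. Hence $s_{it}\le e^{1-V/2}$. By (1), (2) and $V^+-V\le1$,
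$$e^{V^+/2}-e^{V/2}\le CTM\sum_j(U_j^+-U_j).$$
Summing gives $e^{V/2}\le1+Cn(TM)^2$, so $V\le C(R+\log M)$. ∎

### B.2 Analysis for Stage 1

*Proof of Lemma 4.7.* Define
$$A_0=0,\quad \delta_\tau=\frac{\Delta\psi(A_\tau)}T,\quad A_{\tau+1}=A_\tau+\delta_\tau,\quad \Pi_\tau=\prod_{j<\tau}(1+\delta_j),\quad D_\tau=H\Pi_\tau.$$
Then $A_\tau\to\infty$ and $\max\{1+A_\tau,e^{A_\tau/2}\}\le\Pi_\tau\le e^{A_\tau}$. Let $\tau_1$ be the first step with $D_\tau\ge R^{-8}$. Since $e^{-R}\le H\le R^{-30}$, we have $D_{\tau_1}\le2R^{-8}$ and
$$\log R\le\tfrac12\log(1/H)\le A\le2\log(1/H)\le2R.$$

We prove by induction that, for $\tau\le\tau_1$,
$$\|u-A_\tau\mathbf 1\|_\infty\le7D_\tau,\qquad\|v\|_\infty\le7D_\tau. \tag{5}$$
Let $P$ subtract the mean from a vector in $\mathbb R^T$, let a bar denote that mean, and put $e_\tau=\varepsilon D_\tau+D_\tau^2$. At a step where (5) holds, we have, entrywise,
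$$\gamma=u+A_\tau h+O(\varepsilon D_\tau),\qquad f_i=\bar\gamma_i+O(D_\tau^2),\qquad \psi(f_i)=\psi(A_\tau)(1+O(D_\tau)),$$
$$Ts_i=\mathbf 1+v_i+O(e_\tau),\qquad T\omega_i=P\gamma_i+O(D_\tau^2).$$
Consequently,
$$Pu_i^+=Pu_i+\delta_\tau\big(v_i+O(e_\tau)\big),\qquad v_i^+=v_i+\delta_\tau\big(Pu_i+A_\tau Ph_i+O(e_\tau)\big).$$

The vectors $z^{\pm}=v_i+Ph_i\pm(Pu_i+A_\tau Ph_i)$ diagonalize this recursion:
$$z^\pm_{\tau+1}=(1\pm\delta_\tau)z^\pm_\tau+O(\delta_\tau e_\tau),\qquad z_0^\pm=Ph_i.$$
Suppose (5) holds at all steps before $\tau$. Since $\sum_{j<\tau}\delta_jD_j\le D_\tau$, the accumulated error is at most
$$C\,\Pi_\tau\sum_{j<\tau}\frac{\delta_je_j}{\Pi_j}\le CD_\tau(\varepsilon A_\tau+D_\tau)\le CR^{-8}D_\tau.$$
Therefore
$$z^+_\tau=\Pi_\tau Ph_i+O(R^{-8}D_\tau),\qquad\|z^-_\tau\|_\infty\le2H+O(R^{-8}D_\tau). \tag{6}$$
It follows that $\|v_i\|_\infty\le5D_\tau$ and $\|Pu_i\|_\infty\le5D_\tau$.

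For the mean, $\psi$ is decreasing and 1-Lipschitz. At step $j<\tau$ there is thus a $\vartheta\in[0,1]$ with
$$\bar u_i^+-A_{j+1}=(1-\vartheta)(\bar u_i-A_j)-\vartheta(f_i-\bar u_i).$$
Here $|f_i-\bar u_i|\le A_jH+O(e_j)\le2D_j$. Hence $|\bar u_i-A_\tau|\le2D_\tau$ at step $\tau$, which closes the induction.

Each increment of $u_{it}$ equals $\delta_\tau(1+O(R^{-8}))$. Together with (5), this gives the estimates for $\tau\le\tau_1$. At $\tau_1$, (6) and $AH\le2R^{-29}$ show that both $Pu_i$ and $v_i$ equal $\frac12\Pi_{\tau_1}Ph_i+O(R^{-16})$. For a decided sequence, both gaps are at least $\frac12R^{-15}-O(R^{-16})\ge R^{-16}$. ∎

### B.3 Analysis for Stage 2

*Proof of Lemma 4.8.* Fix a decided sequence and drop the index $i$. Interpolate $u,v$ linearly between steps, and keep $a,\gamma,s,f,M$ at their values from the preceding step. We use the strictly increasing quantity $\theta=u_w-u_w(\tau_1)$ as a clock. By (1), derivatives in $\theta$ satisfy, between steps,
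$$u_t'=\frac{s_t}{s_w},\qquad v_t'=\frac{s_t}{s_w}(\gamma_t-f).$$
For $t\ne w$ and $\beta=R^{-2}$, put
$$\Gamma_t=u_w-u_t,\qquad\Lambda_t=v_w-v_t,\qquad G_t=e^{(1+\beta)\Lambda_t}-1.$$

**Step 1: a barrier.** Let $B$ solve $B'=\frac13\min\{B,1\}$ with $B(0)=R^{-16}/2$. We claim that $\Gamma_t>B$ and $G_t>B$ for all $t\ne w$ at all times. This holds initially by Lemma 4.7.

Up to a first violation, $u_w$ is the largest coefficient. Lemma 4.6 then gives $M\le CR^2(1+\theta)$. By (1), Lemma 4.6 and the bounds on a single step,
$$|\gamma_t-u_t|\le C\varepsilon R^3(1+\theta),\qquad|a_t-v_t|\le C\varepsilon R^4\log(e+\theta)\qquad\text{for all }t. \tag{7}$$
On the other hand, $B\ge B(0)(1+\theta/3)$. Using the concavity of the logarithm,
$$\Gamma_t\ge R^{-16}(1+\theta)/C,\qquad\Lambda_t\ge\tfrac12\log(1+B)\ge R^{-16}\log(e+\theta)/C.$$
So $\gamma_w-\gamma_t$ and $a_w-a_t$ equal $\Gamma_t$ and $\Lambda_t$ up to factors in $[1-\beta,1+\beta]$. In particular, $\gamma_w\ge f$ and
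$$(1+G_t)^{-1}\le s_t/s_w\le(1+G_t)^{-1+2\beta}. \tag{8}$$
It follows that
$$\Gamma_t'=1-s_t/s_w\ge1-(1+G_t)^{-3/4}\ge\tfrac13\min\{G_t,1\}\ge B'.$$
Similarly,
$$\Lambda_t'=(\gamma_w-f)-\frac{s_t}{s_w}(\gamma_t-f)\ge\frac{s_t}{s_w}(\gamma_w-\gamma_t),$$
and so $G_t'=(1+\beta)(1+G_t)\Lambda_t'\ge\Gamma_t/2\ge B'$. Thus $\Gamma_t-B$ and $G_t-B$ are nondecreasing, and no violation occurs. Since $M\le CR^2(1+\theta)$, the clock tends to infinity.

**Step 2: the head coefficients.** The barrier reaches 1 at some $\theta_1=O(\log R)$. Afterward, $\Gamma_t\ge(\theta-\theta_1)/3$, and integrating $G_t'\ge\Gamma_t/2$ gives $G_t\ge(\theta-\theta_1)^2/12$. By (8),
$$s_t/s_w\le C\theta^{-2+4\beta}\qquad(\theta\ge2\theta_1). \tag{9}$$
Hence $s_w\to1$, and each $u_t$ with $t\ne w$ increases by $O(\log R)$ in total. Since $A\ge\log R$, this proves $u_t\asymp A$. It also gives $\Gamma_t=\theta+O(\log R)$, and clearly $\Gamma_t\le\theta+1$.

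Treating $\theta$ below and above $\max\{2\theta_1,\sqrt T\}$ separately, we get from (9)
$$0\le\gamma_w-f\le2(\theta+1)\sum_{t\ne w}s_t\le C(\sqrt T+\log R). \tag{10}$$

Fix $\tau$ and let $J=\sqrt T+\log R+\beta M_\tau$. At all earlier steps, including those of Stage 1, we have $f=u_w+O(J)$, $f\ge0$ and $s_w\ge1/(2T)$. Thus $e^{u_w^+}-e^{u_w}=\Delta e^{O(J)}$. Summing gives $e^{u_w}=1+\Delta\tau e^{O(J)}$, so $u_w=M+O(J)$.

**Step 3: the attention coefficients.** For $\theta\le R$, every $|v_t'|$ is at most $2(\theta+1)$. Hence $v_t=O(R^2)$ and $\log M=O(\log R)$, which proves the claim in this range.

For $\theta\ge R$, put $Q=R^2+\beta\log\theta$. By Steps 1 and 2, $f-\gamma_t\in[\theta/2,2\theta]$ for $t\ne w$. With (7), this gives
$$-v_t'=\theta\,e^{-\Lambda_t+O(Q)},\qquad\text{that is,}\qquad(e^{-v_t})'=\theta\,e^{-v_w+O(Q)}. \tag{11}$$
Integrating from $R$,
$$e^{-v_t(\theta)}=e^{O(Q)}\Big(1+\int_R^\theta z\,e^{-v_w(z)}\,dz\Big).$$
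The bracket does not depend on $t$, so the $v_t$ with $t\ne w$ agree up to $O(Q)$. Since $\sum_tv_t=0$, each $\Lambda_t$ equals $K+O(Q)$, where $K=\frac T{T-1}v_w$.

Summing (11) over $t\ne w$ gives $(e^K)'=\theta e^{O(Q)}$. Therefore $K=2\log\theta+O(Q)$. Finally, $\theta\le CTM$ and $M\le CR^2(1+\theta)$ give $\log\theta=\log M+O(\log R)$. The formula for $v$ follows from $v_w=(1-1/T)K$ and $v_t=v_w-\Lambda_t$. ∎

### B.4 Completion of the Proof

Parts 1 and 2 of Theorem 4.2 are contained in Lemmas 4.6 and 4.8. For part 3, suppose $\log M\ge R^4$. On decided sequences, the entries of $u/M-u^w$ and $v/(2\log M)-v^w$ are $O(R^{-2})$. On each undecided sequence, these vectors have norm $O(T)$ by Lemma 4.6. Hence
$$|u/M-u^w|_n+|v/L-v^w|_n\le C/R,\qquad L=2\log M. \tag{12}$$
Lemma A.1 and $\|E\|\le\varepsilon$ finish the proof. ∎

## C Proofs of Theorems 4.3–4.5

Constants may now depend on $\eta,\rho,k$. "With high probability" means with probability tending to one. We pass to subsequences along which all estimates on the training set hold almost surely. It then suffices to treat an arbitrary sequence of times, which gives the stated uniformity.

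### C.1 High-probability Events

Gaussian concentration and a union bound show that, with high probability, for all indices and $y=\pm1$,
$$\big|\kappa^{-1}\langle\epsilon_{it},\epsilon_{jt'}\rangle-\mathbf 1\{(i,t)=(j,t')\}\big|\le C\sqrt{\log d/d},\qquad|\langle\epsilon_{it},\mu_y\rangle|\le C\sigma\|\mu\|\sqrt{\log d},$$
$$\sum_{i,t}\langle\epsilon_{it},\mu_y\rangle^2\le2nT\sigma^2\|\mu\|^2. \tag{13}$$
By (A1) and (A2),
$$\|E\|_{\infty\to\infty}\le CnT\sqrt{\log d/d}+kn\,\mathrm{SNR}^2\le\varepsilon.$$

Let $\mathcal T_y$ be the set of training tokens whose signal is a positive multiple of $\mu_y$. On this set, $yY_i|c_t|=\zeta_ic_t$. Define
$$\mathrm{sig}_y(z)=\frac2n\sum_{(i,t)\in\mathcal T_y}|c_t|z_{it},\qquad\text{so that }|\mathrm{sig}_y(z)|\le C|z|_n.$$
For $x[z]=\kappa^{-1}\sum z_{it}x_{it}$, the bound $\|E\|\le\varepsilon$, Cauchy–Schwarz and (13) give
$$\sigma\|x[z]\|=(1+O(\varepsilon))\sqrt{n/d}\,|z|_n,\qquad\langle x[z],\mu_y\rangle=\sqrt{n/d}\,\big(\lambda\,\mathrm{sig}_y(z)+O(R^{-15}|z|_n)\big). \tag{14}$$

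**Lemma C.1 (Law of the selection).** Let $m_y=y\langle\mu_y,S\rangle/(\sigma\|S\|)$. Then
$$m_y=m\big(1+O_P(n^{-1/2})+O(\varepsilon)\big)+O(R^{-15}).$$
Conditionally on $S$ and all true and observed labels, the $w_i$ are independent. Each $w_i$ has the law of $\arg\max_t(\zeta_ic_tm_{y(i,t)}+Z_{it})$, where $y(i,t)$ is the signal class of the token and the $Z_{it}$ are independent standard normals. The mean is zero for $t>k$.

With high probability, the run is $R$-regular, at most $nR^{-4}$ sequences are undecided, and $A\le\log d$. If $m\le R$, then also $A\asymp\log d$.

*Proof.* Apply (14) to $z_{it}=Y_i$. Here $|z|_n=\sqrt T$ and $y\,\mathrm{sig}_y(z)=(1-2\eta)c_\Sigma+O_P(n^{-1/2})$, which gives the estimate for $m_y$.

Condition on the labels, and let $N=\sum Y_i\epsilon_{it}$ be the noise part of $S$. The Gaussian residuals $Y_i\epsilon_{it}-N/(nT)$ are independent of $S$. Their inner products with $S/(\sigma\|S\|)$ can be written as $Z_{it}-\bar Z$, where $\bar Z$ is the average of all $Z_{it}$. Thus
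$$h_{it}=\varsigma\,(\zeta_ic_tm_{y(i,t)}+Z_{it})+h_0,\qquad\varsigma=\frac{\|S\|}{\sigma d}\sim\sqrt{\frac{nT}d},$$
where
$$h_0=\frac{\langle N,S\rangle}{nT\kappa}-1-\varsigma\bar Z=O_P(d^{-1/2}).$$
The last estimate uses $\|S-N\|\le kn\|\mu\|$ and (A2). This proves the conditional law.

With high probability, $d^{-1/2}\le H\le C\varsigma(m+\sqrt{\log d})$. The lower bound holds because $(h_{11}-h_{12})/\varsigma$ has a bounded conditional density. This proves regularity and $A\le\log d$. If $m\le R$, then (A1) gives $H\le d^{-1/4}$, so $A\asymp\log d$.

Suppose $m\le R$. In an undecided sequence, the two largest values of $h_{it}/\varsigma$ are within $CR^{-6}$. Condition on all tokens but one and take a union bound over that token. This event has probability at most $CTR^{-6}=o(R^{-4})$, and Markov's inequality applies.

Suppose $m>R$. The largest mean belongs to token 1 in clean sequences and token 2 in flipped ones. It exceeds the others by at least $(\min\{\rho,1-\rho\}-o(1))m$. Since $\max|Z_{it}|=o(m)$, every sequence is decided. ∎

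For any selection $w$, define
$$b_y=\frac2n\sum_{i:(i,w_i)\in\mathcal T_y}\zeta_ic_{w_i},\qquad b'_y=\mathrm{sig}_y(v^w)=\frac2n\sum_{i:(i,w_i)\in\mathcal T_y}|c_{w_i}|+O(1/T).$$

**Lemma C.2 (Selection frequencies).** In the setting of Theorem 4.3, the greedy selection satisfies the following with high probability, where $\chi=(1-\sqrt{r/2})^2$.

1. If $r<2$, then $\pi=T^{-\chi+o(1)}$. The fraction of sequences with $w_i\le k$, and the numbers $|b_y|$ and $|b_y'|$, are at most $T^{-\chi+o(1)}$.
2. If $3-2\sqrt2<r<2$, then $b_y\sim b_y'\sim(1-\eta)\pi$ for both $y$.
3. If $r>2$, the four numbers $b_{\pm1},b'_{\pm1}$ agree up to $o(1)$ and are at least $1-\eta-o(1)$.

*Proof.* Suppose $r<2$, and consider a token with mean $(\vartheta+o(1))\sqrt{2\log T}$, where $|\vartheta|<1$. With probability $1-o(1)$, all its competitors are below $\sqrt{2\log T}$. For small fixed $\delta>0$, the largest pure-noise competitor exceeds $(1-\delta)\sqrt{2\log T}$, except with probability at most $e^{-T^\delta}$. The Gaussian tail formula therefore shows that the token wins with probability $T^{-(1-\vartheta)^2+o(1)}$. The largest possible $\vartheta$ is $\sqrt{r/2}$, attained by token 1 of a clean sequence. Markov's inequality gives part 1.

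In part 2 we have $\chi<1/2$. By (A3) and Lemma C.1, $|m_y-m|\le T^{-1/2+o(1)}=o(\pi)$. Shifting $k$ Gaussian means by this amount changes every probability by $o(\pi)$. Thus token 1 of a clean sequence wins with probability $(1+o(1))\pi$. Every other signal token, including token 1 of a flipped sequence, has a smaller $\vartheta$ and wins with probability $o(\pi)$. Since $n\pi\to\infty$ and $1/T=o(\pi)$, Chebyshev's inequality gives part 2.

If $r>2$, a clean sequence selects token 1 with probability $1-o(1)$. In a flipped sequence, signal tokens other than token 2 win with probability $o(1)$. The probability that token 2 wins is the same for both classes up to $o(1)$. Indeed, $|m_{+1}-m_{-1}|\to0$ if $m\le\log T$, and both probabilities tend to one otherwise. The law of large numbers gives part 3. ∎

### C.2 Test Error

For weights $(\nu,q)$, define
$$g_y=\frac{y\langle\nu,\mu_y\rangle}{\sigma\|\nu\|},\qquad\Omega_y=\langle q,\mu_y\rangle,\qquad g'_y=\frac{\Omega_y}{\sigma\|q\|},\qquad\xi=\frac{\langle\nu,q\rangle}{\|\nu\|\|q\|},$$
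with $g_y'=\xi=0$ if $q=0$. Take a test sequence with $Y^*=y$, and put $y_t=\operatorname{sign}(c_t)y$. Then $yf(X)$ has the sign of
$$\sum_te^{a_t}(c_tg_{y_t}+Z_t),\qquad a_t=|c_t|\Omega_{y_t}+\sigma\|q\|Z_t'. \tag{15}$$
The pairs $(Z_t,Z'_t)$ are independent, and each consists of two standard normals with correlation $y\xi$.

**Lemma C.3.** Let $T\to\infty$.

**(a)** Suppose $\sigma\|q\|(1+|\xi|\sqrt T)\to0$.

- If $(1+\max_y|g_y|)\,e^{\max_y|\Omega_y|}\ll\sqrt T$, the test error tends to $1/2$.
- If $g_{\pm1}\sim g\to\infty$, $\Omega_{\pm1}=(1+o(1))\Omega+o(1)$ with $\Omega\ge0$, and $g\,e^{\min_y\Omega_y}\gg\sqrt T$, the test error tends to 0.

**(b)** If $g_{\pm1},g'_{\pm1},\xi\to0$, the test error tends to $1/2$.

**(c)** Suppose $g_{\pm1}\sim g\gg\sqrt{\log T}$, $g'_{\pm1}\sim g'\gg\sqrt{\log T}$, and $\sigma\|q\|g'\ge\frac3{1-\rho}\log T$. Then the test error tends to 0, and the attention probability of token 1 tends to 1.

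*Proof.* (a) The sum $\sum_{t>k}(e^{a_t}-1)Z_t$ has mean $O(T\sigma\|q\||\xi|)=o(\sqrt T)$ and variance $O(T\sigma^2\|q\|^2)=o(T)$. So the terms $t>k$ of (15), divided by $\sqrt T$, converge in law to $N(0,1)$.

In the first case, the remaining $k$ terms are $o_P(\sqrt T)$. In the second, token 1 contributes $(1+o_P(1))ge^{\Omega_y}$. Token 2 contributes at least $-(\rho+o_P(1))ge^{\Omega_y}$, because $\rho\Omega_{-y}\le\Omega_y+o(1)$. Tokens $3,\dots,k$ contribute positively with high probability. The first $k$ terms therefore sum to $\gg\sqrt T$.

(b) The output depends only on the projections of the tokens onto $\operatorname{span}(\nu,q)$. The projections of $\mu_{\pm1}/\sigma$ tend to zero. Under either label, the law of $f(X)$ is therefore within $o(1)$ in total variation of its law on pure noise. That law does not depend on the label and has no atom at zero.

(c) With high probability, all $|Z_t|$ and $|Z'_t|$ are at most $2\sqrt{\log T}$. Then $a_1-a_t\ge(1-\rho-o(1))\sigma\|q\|g'\ge2\log T$ for $t\ne1$. The other tokens receive total attention at most $1/T$. Token 1 has normalized score $(1+o(1))g$, and every normalized score has absolute value at most $2g$. ∎

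Suppose weights satisfy (12) for some selection $w$ and some $M,L>0$. Then (14) gives
$$g_y=\lambda b_y+O\Big(\frac{1+\lambda}R\Big),\qquad\sqrt{1-1/T}\;g_y'=\lambda b'_y+O\Big(\frac{1+\lambda}R\Big),\qquad\sigma\|q\|\sim L\sqrt{\frac{(1-1/T)n}d}. \tag{16}$$
Moreover, $\sum_{i,t}Y_iu^w_{it}v^w_{it}=(1-1/T)\sum_iY_i$. Hence
$$|\xi|\le C\big(|\textstyle\sum_iY_i|/n+1/R\big)\to0.$$
When $T\to\infty$, (A3) gives $|\xi|\le T^{-1/2+o(1)}$ with high probability.

### C.3 Proof of Theorem 4.3

The claims about the training set follow from Theorem 4.2 and Lemmas C.1 and C.2. For the test error we split time at $\log M=R^4$.

**Early times: $\log M\le R^4$.** Lemma 4.6 gives $|v|_n\le CR^5$. By (14), (A1) and (A2), both $\sigma\|q\|$ and $|\Omega_y|$ are at most $R^{-20}$. Lemma C.3(a) therefore applies, and it remains to estimate $g_y$.

For $1\le\tau\le\tau_1$, Lemma 4.7 and (14) give $|g_y|\le C(m+1)$. This is $o(\sqrt T)$ when $r<\infty$.

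For $\tau\ge\tau_1$, Lemmas 4.6, 4.8 and C.1 give $|u|_n\asymp\sqrt TA+M$. With (14) they also give
$$g_y=\frac{\lambda}{|u|_n}\Big(Mb_y+O\big(A+\sqrt T+R^{-2}M\big)\Big)+o(1). \tag{17}$$
Recall that $\lambda\asymp m\sqrt T$. If $r<\infty$, then $m=O(\sqrt{\log T})$ and $A\asymp\log d\gg m$, so
$$\frac{|g_y|}{\sqrt T}\le\frac{Cm|b_y|M}{\sqrt T\log d+M}+o(1).$$
This tends to zero when $r<2$, by Lemma C.2(1). It also tends to zero when $2<r<\infty$ and $M\ll M^*$. In both cases the test error tends to $1/2$.

Now let $r>2$ and $M\gg M^*$. Lemma 4.8 at $\tau_1$ gives $M_{\tau_1}\le C(\log d+\sqrt T)=O(M^*)$, so $\tau\ge\tau_1$. The error inside the bracket in (17) is $o(M)$. By Lemma C.2(3), $g_{+1}\sim g_{-1}$ and
$$\frac{g_y}{\sqrt T}\ge\frac mC\min\Big\{1,\frac M{\sqrt T\log d}\Big\}\to\infty.$$
The test error tends to 0.

**Late times: $\log M\ge R^4$.** Here (16) holds with $L=2\log M$.

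*Case 1.* If $r<3-2\sqrt2$, then $\chi>1/2$, while $\lambda\le T^{1/2+o(1)}$. Lemma C.2(1) gives $g_y,g'_y\to0$. By Lemma C.3(b), the test error tends to $1/2$.

*Case 2.* If $3-2\sqrt2<r<2$, Lemma C.2(2) gives
$$g_y\sim g_y'\sim(1-\eta)\pi\lambda=T^{1/2-\chi+o(1)}.$$
Take $g'=g'_{+1}$ and $\Omega=\sigma\|q\|g'$. Then
$$\Omega_y\sim\Omega\sim(1-\eta)\,\pi\,n\,\mathrm{SNR}^2\log M=\chi\log T\cdot\frac{\log M}{L^*}.$$
If $\Omega\ge\frac3{1-\rho}\log T$, Lemma C.3(c) gives vanishing error and selection of the relevant test token. This covers $\log M\gg L^*$.

Otherwise $\sigma\|q\|\le T^{\chi-1/2+o(1)}$, so Lemma C.3(a) applies, and
$$g_ye^{\Omega_{y'}}=T^{\frac12+\chi(\log M/L^*-1)+o(1)}\qquad(y,y'\in\{\pm1\}).$$
This gives both sides of the transition. Since $L^*=T^{\chi-1/2+o(1)}\sqrt{d/n}\gg R^4$, all early times precede it.

*Case 3.* If $r>2$, the four numbers $g_{\pm1},g'_{\pm1}$ are asymptotically equal and of order $\lambda\gg\sqrt T$. Define $\Omega\ge0$ as in Case 2. If $\Omega\ge\frac3{1-\rho}\log T$, apply Lemma C.3(c). Otherwise $\sigma\|q\|\le T^{-1/2+o(1)}$, and the second part of Lemma C.3(a) applies. In both cases the test error tends to 0. All times with $M\ll M^*$ are early, so the proof is complete. ∎

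### C.4 Proof of Theorem 4.4

For a selection $w$, let $E_w$ be the $n\times n$ principal submatrix of $\tilde E$ on the selected tokens. Since $\|E_w\|_{\infty\to\infty}\le\varepsilon$, the vector $(I+E_w)^{-1}\mathbf 1$ is positive. The KKT conditions give
$$\kappa\|\nu_w^{\rm mm}\|^2=\mathbf 1^\top(I+E_w)^{-1}\mathbf 1=n-\mathbf 1^\top E_w\mathbf 1+O(n\varepsilon\|E_w\|).$$

Split $E_w$ into its signal, noise and cross terms.

- The signal term has norm $O(n\,\mathrm{SNR}^2)=O(\lambda\sqrt{n/d})$. Its entries sum to $\frac12n\lambda\sqrt{n/d}\,(b_{+1}^2+b_{-1}^2)$.
- For an $n\times d$ standard Gaussian matrix $G$ and $z\ge0$ with $\sqrt n+z\le\sqrt d$, we have $\|GG^\top/d-I\|\le C(\sqrt n+z)/\sqrt d$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.6.1). A union bound over the $T^n$ selections bounds every noise term by $C\sqrt{n\log T/d}$.
- By (13), the cross term has norm $O(R^{-15}\sqrt{n/d})$.

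Since $\lambda^2\gg\log T$, we obtain, uniformly in $w$,
$$\kappa\|\nu^{\rm mm}_w\|^2=n-\tfrac12n\lambda\sqrt{n/d}\,\big(b_{+1}^2+b_{-1}^2+o(1)\big).$$

Put $b^*=1-\eta+\eta\rho$. Counting the clean and flipped sequences of each class shows that every selection satisfies
$$-\eta-(1-\eta)\rho-o(1)\le b_y\le b^*+o(1).$$
Both upper bounds are attained by choosing token 1 in clean sequences and token 2 in flipped ones. Also $b^*-(\eta+(1-\eta)\rho)=(1-2\eta)(1-\rho)>0$. Hence the optimal selection $w^*$ has $b_{\pm1}=b^*+o(1)$.

In $b_{+1}+b_{-1}=\frac2n\sum_i\zeta_ic_{w_i}$, each departure from that choice lowers a summand by at least $\min\{\rho,1-\rho\}$. So $w^*$ has only $o(n)$ departures, and $b'_{\pm1}=b^*+o(1)$.

By Lemma A.1, (16) applies to $(\nu^{\rm mm}_{w^*},Lq^{\rm mm}_{w^*})$. It gives $g_y\sim g'_y\sim\lambda b^*\gg\sqrt{\log T}$. The event used in Lemma C.3(c) does not depend on $L$, so its conclusion holds for the limit $L\to\infty$. ∎

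### C.5 Proof of Theorem 4.5

By (A1), $\log M\gg\sqrt{d/n}\ge R^4$. Thus (16) holds, $\sigma\|q\|\to\infty$, and $\xi\to0$.

If $\lambda\to\lambda_0<\infty$, Lemma C.1 and the law of large numbers give $b_y\to b$ and $b_y'\to b'$. The normalized logits $a_t/(\sigma\|q\|)$ in (15) converge in law to $\lambda_0b'|c_t|/\sqrt{1-1/T}+Z'_t$. The limit has a unique maximizer $t^*$ almost surely, and $Z'$ is independent of $Z$ because $\xi\to0$. The softmax concentrates on the maximizer. Therefore $Y^*f(X)/(\sigma\|\nu\|)$ converges in law to $\lambda_0bc_{t^*}+Z_{t^*}$, which gives the formula.

If $\lambda\to\infty$, all but $o(n)$ sequences select token 1 when clean and token 2 when flipped. Hence $b_y\to b^*$ and
$$b_y'\to b^*-\tfrac1T\sum_t|c_t|\ \ge\ b^*-\tfrac{1+\rho}2=(\tfrac12-\eta)(1-\rho)>0.$$
By (16), $g_{+1}\sim g_{-1}\to\infty$ and $g'_{+1}\sim g'_{-1}\to\infty$. With probability tending to one, a test sequence selects token 1 and is classified correctly. ∎
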